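\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\tO}{\widetilde O}
\newcommand{\Kep}{K_{\rm ep}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Prox}{\mathsf{Prox}}

\title{GOLD-DSBO: Nonconvex Decentralized Stochastic Bilevel Optimization without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized stochastic bilevel optimization (DSBO) with a nonconvex lower level can be approached through a Moreau envelope penalty. For $n$ agents, $K$ iterations and spectral gap $1-\rho$, Ma, Wang, Yao and Zhang obtained the rate $1/\sqrt{nK}$ after $O(n^3/(1-\rho)^8)$ transient iterations, assuming Lipschitz gradients at both levels. We show that neither level has to be differentiable, and that the rate is decided by how the lower-level objective couples the two variables. When the coupling is Lipschitz, our method GOLD-DSBO attains the rate $1/\sqrt{nK}$ for Goldstein stationarity, with a leading constant free of the dimension, the network and the data heterogeneity. On smooth problems this bounds the gradient norm and shortens the transient to $\tO(n/(1-\rho))$. With no coupling condition we obtain the rate $(nK)^{-2/5}$ in any fixed dimension. A two-dimensional example shows that the exponent $2/5$ cannot be improved in a bound that is uniform in the initial gap.
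\end{abstract}

\section{Introduction}

Decentralized stochastic bilevel optimization (DSBO) models tasks such as hyperparameter tuning and meta-learning, in which $n$ networked agents share a nested objective. With $z=(x,y)\in\R^{d}$ and $d=d_x+d_y$, the problem reads
\begin{equation}\label{dsbo}
\min_{x,y}\ F(x,y):=\frac1n\sum_{i=1}^n f_i(x,y)
\quad\text{s.t.}\quad
y\in\operatorname*{argmin}_{y'}\ G(x,y'):=\frac1n\sum_{i=1}^n g_i(x,y').
\end{equation}
Agent $i$ sees only stochastic gradients of $f_i$ and $g_i$.

Most methods for (\ref{dsbo}) need $G(x,\cdot)$ to be strongly convex \cite{yang,zhu}. Ma et al.\ \cite{ma} removed this requirement by minimizing the Moreau envelope penalty $\Psi_\mu$ of \cite{liu}, recalled in Section~\ref{prelim}. Their main result \cite[Theorem 3.7]{ma} concerns the gradient tracking method SUN-DSBO-GT. For $\mu_k=\mu_0(k+1)^{-p}$ with $0<p<1/4$, and with no condition on heterogeneity, it states that
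\begin{equation}\label{old}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Psi_{\mu_k}(\bar z^k)\|^2
=O\Big(\frac1{\sqrt{nK}}\Big)+O\Big(\frac{n}{(1-\rho)^4K}\Big).
\end{equation}
We know of no stronger published guarantee in this setting. It requires every $f_i$ and $g_i$ to have a Lipschitz gradient, which excludes hinge losses, sparsity penalties and ReLU features. This leads us to ask: \emph{how much of this smoothness does the rate $1/\sqrt{nK}$ need, and what rate remains when none of it is available?}

\subsection{First attempt: smoothing}

One could mollify the objectives at a radius $r$ and apply (\ref{old}). The smoothness constant then grows like $1/r$. The result of \cite{ma} requires the proximal parameter $\gamma$ to be smaller than the reciprocal of that constant, so the penalty function changes as $r\to0$ and the constants in (\ref{old}) diverge. Moreover, mollification does not commute with the minimization that defines the envelope. The proximal point of a nonsmooth $G$ may be only $\frac12$-H\"older in $x$, so a small error in the lower-level gradient can cause a much larger error in the gradient of the penalty. Theorem~\ref{thmlb} shows that this amplification affects every algorithm.

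\subsection{Main contributions}

We assume that $G(x,\cdot)$ is weakly convex, and we allow all gradients to have bounded jumps. Stationarity is measured by the Goldstein modulus of $\Psi_\mu$, which is equivalent to $\|\nabla\Psi_\mu\|$ on smooth problems.
\begin{itemize}
\item If the mixed second differences of $G$ are bounded as they are for a smooth function, the rate $1/\sqrt{nK}$ holds with no differentiability at either level (Theorem~\ref{thmfr}). The leading term has no logarithmic or dimension factor.
\item Under the hypotheses of \cite{ma}, the same theorem replaces the second term of (\ref{old}) by $\tO(1/(\sqrt{1-\rho}\,K))$, gives zero consensus error, and allows any nonincreasing penalty sequence (Corollary~\ref{corsmooth}).
\item With no condition on the mixed differences, a multilevel correction gives the leading term $\tO((d^2\Delta/(nK))^{2/5})$, where $\Delta$ is the initial gap (Theorem~\ref{thmml}). The power $2/5$ of $\Delta/(nK)$ is optimal already for $d=2$ (Theorem~\ref{thmlb}).
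\end{itemize}
These bounds are for a new method with inner loops, and not for SUN-DSBO-GT. Every inner sample and gossip step is counted in $K$.

\paragraph{Related works.}
The Moreau envelope reformulation comes from \cite{gao,liu}, which treat deterministic centralized problems and allow structured nonsmooth terms at the lower level. Finite-time guarantees for Goldstein stationarity \cite{goldstein} began with \cite{zhang20}, and the optimal stochastic rate is due to \cite{cutkosky}. Decentralized versions \cite{sahinoglu,chen,wan} address single-level problems, where each agent can sample a gradient of its share of the objective. This is not possible for $\Psi_\mu$, which depends nonlinearly on the average $G$. Appendix~\ref{related} gives a comparison and the origins of our tools.

\section{Proposed method}

\subsection{Preliminaries}\label{prelim}

For $\gamma>0$ and $\mu\ge0$, define
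\[
Q(z,\theta):=G(x,\theta)+\frac{\|\theta-y\|^2}{2\gamma},\qquad
V(z):=\min_\theta Q(z,\theta),\qquad
\Psi_\mu:=\mu F+G-V,
\]
and let $\theta^*(z)$ be the minimizer. Note that $G-V\ge0$. We refer to \cite{liu,ma} for the relation between $\Psi_\mu$ and (\ref{dsbo}). Two further notions are needed.

\textbf{(i)} For every $\theta$, the penalty splits as
\begin{equation}\label{split}
\Psi_\mu=\cL(\cdot,\theta)+e(\cdot,\theta),\qquad
\cL(z,\theta):=\mu F(z)+G(z)-Q(z,\theta),\qquad e(z,\theta):=Q(z,\theta)-V(z).
\end{equation}
The function $\cL$ is the min-max objective of \cite{ma}. It is an average of local functions $\cL_i$, so its gradient can be sampled. The remainder $e$ is the suboptimality of $\theta$.

\textbf{(ii)} Let $\partial$ denote the Clarke subdifferential, and let $\partial_\delta\Psi(z)$ be the convex hull of the sets $\partial\Psi(z')$ with $\|z'-z\|\le\delta$. For a scale $\Lambda>0$, the Goldstein modulus of Kong and Lewis \cite{kong} is
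\[
\Gamma_\mu(z):=\inf\big\{t>0:\ \operatorname{dist}(0,\partial_{t/\Lambda}\Psi_\mu(z))\le t\big\}.
\]
It vanishes exactly at Clarke stationary points. If $\Psi_\mu$ is $\Lambda$-smooth, the definition gives
\begin{equation}\label{equiv}
\Gamma_\mu(z)\le\|\nabla\Psi_\mu(z)\|\le2\Gamma_\mu(z).
\end{equation}

We write $\B$ for the closed unit ball and $\varphi^r(z):=\E\varphi(z+w)$ with $w$ uniform in $r\B$.

\subsection{A Goldstein descent framework for DSBO}\label{method}

In one \emph{iteration}, each agent draws at most one sample pair $(\xi_{f,i},\xi_{g,i})$, and the network performs at most one gossip step with its weight matrix $\mathbf W$ on vectors in $\R^d$. The agents start from a common point $z^0$, know the problem constants, and share a random seed. Every gradient is sampled after a perturbation of tiny radius $r_0$. A tilde marks objects built from $f_i^{r_0}$ and $g_i^{r_0}$.

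A \emph{query} to a vector field $h$ at $u$ with tolerance $\tau$ uses fresh randomness to return an unbiased estimate of $h(u)$ with mean square error at most $\tau^2$. Its \emph{cost} is $\tau^{-2}$. Queries are answered by averaging local mini-batches, and all agents obtain the same answer (Lemma~\ref{gossip}). For a finitely supported distribution $\pi$ on $\B$, let
\[
\Gap(\pi):=\max_{u^*\in\B}\E_\pi\langle h(u),u-u^*\rangle=\E_\pi\langle h(u),u\rangle+\|\E_\pi h(u)\|.
\]
Querying each atom $u$ with tolerance $\tau/\sqrt{\pi(u)}$ gives unbiased \emph{atomwise estimates} of $\E_\pi\langle h(u),u\rangle$ and $\E_\pi h(u)$. Each has mean square error at most $\tau^2$, and the total cost is $\tau^{-2}$.

We use two subroutines, each with failure probability $\alpha$. The routine $\Solve(h,\nu,\alpha)$ returns $\pi$ with $\Gap(\pi)\le\nu$ (Lemma~\ref{solve}). The routine $\Prox(z,\tau,\alpha)$ returns $\theta$ with $\tilde e(z,\theta)\le\gamma\tau^2$ (Lemma~\ref{prox}).

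Fix $\epsilon>0$, and put $\epsilon_j=2^j\epsilon$ and $R_j=\epsilon_j/\Lambda$ for $0\le j\le J:=\lceil\log_2(3K)\rceil$. \textbf{GOLD-DSBO} divides the iterations into epochs of a fixed length $\Kep$. During an epoch the iterate $z^k$ stays at a point $z$ while the agents perform three steps.
\begin{enumerate}[(I)]
\item \textbf{Direction field.} Draw an iteration index $k$ uniformly from the epoch and set $\mu=\mu_k$. Set up a field $D$ that approximates $\nabla\Psi_\mu^r$, as specified below.
\item \textbf{Search and test.} For each $j\le J$, let $h_j(u):=\int_0^1D(z+sR_ju)\,ds$ and compute $\pi_j=\Solve(h_j,0.3\epsilon_j,1/4)$. Form $j+1$ independent atomwise estimates of $a_j:=\E_{\pi_j}\langle h_j(u),u\rangle$, each with variance at most $\epsilon_j^2/(32(j+1))$. Accept $j$ if all of them are at most $-\epsilon_j$.
\item \textbf{Update.} For the largest accepted $j$, draw $u\sim\pi_j$ and set $z^+=z+R_ju$. Set $z^+=z$ if no $j$ is accepted or if the epoch runs out of time. The next iterate is $z^+$ if $\|z^+-z^0\|\le5KR_0$. Otherwise it is reset to $z^0$.
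\end{enumerate}

\textbf{GOLD-DSBO-FR} \underline{fr}eezes the proximal point. Here $r=r_0$. The agents compute $\theta=\Prox(z,\epsilon,1/2)$ once per epoch and take $D=\nabla_z\tilde\cL(\cdot,\theta)$.

\textbf{GOLD-DSBO-ML} adds a \underline{m}ulti\underline{l}evel estimate of the gradient of $e$. Here $r=R_0$. Let $\tau_l=2^{-l}\sqrt r$, and let $\bar l$ be the least positive integer with $d\,4^{-\bar l}\le\epsilon$. Then $D(z')$ is the mean of the following estimator.
\begin{enumerate}[1.]
\item Compute $\theta_0=\Prox(z',\tau_0,\alpha)$. Let $v$ be the average of one sample per agent of $\nabla_z\tilde\cL_i(z'+w,\theta_0)$, with $w$ uniform in $r\B$.
\item Draw $u$ uniformly from the unit sphere and put $z''=z'+ru$. Draw $l\in\{1,\dots,\bar l\}$ with probability $p_l\propto8^{-l}$.
\item Compute $\theta_l$ and $\theta_{l-1}$, where $\theta_i=\Prox(z'',\tau_i,\alpha)$ for $i\ge1$. Let $\bar v$ average $\lceil1/(n\tau_l^2)\rceil$ local samples per agent of $\nabla_\theta\tilde Q(z'',\cdot)$, taken at independent uniform points of the segment $[\theta_l,\theta_{l-1}]$.
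\item With $Y=\langle\bar v,\theta_{l-1}-\theta_l\rangle$, return $v+\dfrac{d\,Y}{r\,p_l}\,u$.
\end{enumerate}

\section{Theoretical analysis}

\subsection{General assumptions}

As in \cite{ma}, $F$ has a finite lower bound $\underline F$.

\begin{assumption}[Bounded jumps and weak convexity]\label{a1}
The functions $f_i$ and $g_i$ are locally Lipschitz. For all $z,z'$, all $a\in\partial f_i(z)$ and all $a'\in\partial f_i(z')$,
\[
\|a-a'\|\le L_1\|z-z'\|+M_1 .
\]
The same holds for $g_i$ with constants $L_2,M_2$. For every $x$, the function $G(x,\cdot)+\frac{L_2}2\|\cdot\|^2$ is convex.
\end{assumption}

\begin{assumption}[Stochastic oracle]\label{a2}
At almost every $z$, the sampled gradients $\nabla f_i(z;\xi_{f,i})$ and $\nabla g_i(z;\xi_{g,i})$ are unbiased, with variances at most $\delta_f^2$ and $\delta_g^2$. Samples are independent across agents and draws.
\end{assumption}

\begin{assumption}[Network topology]\label{a3}
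$\mathbf W$ is symmetric and doubly stochastic, and $\rho:=\|\mathbf W-\frac1n\mathbf 1\mathbf 1^\top\|<1$.
\end{assumption}

With $M_1=M_2=0$ these are the assumptions behind (\ref{old}). The bound on subgradients holds for any sum of a smooth and a Lipschitz function.

Throughout, $0<\gamma\le1/(2L_2)$, the sequence $\mu_k\ge0$ is nonincreasing, and $\Lambda\ge100(\mu_0L_1+1/\gamma)$. We put
\[
M:=\mu_0M_1+M_2,\qquad \sigma^2:=\mu_0^2\delta_f^2+\delta_g^2+M^2,\qquad \chi:=(1-\rho)^{-1/2}.
\]
Let $\Phi_\mu:=\Psi_\mu-\mu\underline F-c_\star$, where $c_\star:=\inf_{k,z}\{\Psi_{\mu_k}(z)-\mu_k\underline F\}\ge0$. The \emph{initial gap} is any $\Delta>0$ with
\begin{equation}\label{gap}
\Phi_{\mu_0}(z)\le\Delta+\Lambda\|z-z^0\|^2\qquad\text{for all }z.
\end{equation}
Such a number always exists. In the smooth case any $\Delta\ge2\Phi_{\mu_0}(z^0)$ works (Lemma~\ref{structure}).

Let $H_0$ bound all subgradients of all $\mu_0f_i$ and $g_i$ at $z^0$. The notation $\tO$ hides powers of $\log\big(2+ndK+(1+H_0+\sigma)/\sqrt{\Lambda\Delta}\big)$. Heterogeneity enters our bounds only through this logarithm.

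\subsection{Theoretical results}

\paragraph{Results for GOLD-DSBO-FR.}
Freezing $\theta$ is justified by the following condition.

\begin{assumption}[Lipschitz coupling]\label{a4}
For all $x,x',y,y'$,
\[
|G(x,y)-G(x,y')-G(x',y)+G(x',y')|\le L_2\|x-x'\|\,\|y-y'\|.
\]
\end{assumption}

Every $L_2$-smooth $G$ satisfies this condition, and it permits kinks in both variables. For example, with a suitable $L_2$ it holds for a smooth loss plus $\sum_j s(x_j)p(y_j)$, where $s\ge0$ is a bounded Lipschitz weight and $p$ is the minimax concave penalty. It fails for $\|y-x\|_1$.

\begin{theorem}[Convergence rate of GOLD-DSBO-FR]\label{thmfr}
Let Assumptions~\ref{a1}--\ref{a4} hold, let $K\ge1$, and put $\cN:=\chi\Lambda\Delta/K$. With $\epsilon$ and $\Kep$ chosen as in Appendix~\ref{convfr}, all agents hold the same iterates, and
\[
\frac1K\sum_{k=0}^{K-1}\E\,\Gamma_{\mu_k}(z^k)^2
\le C\sigma\sqrt{\frac{\Lambda\Delta}{nK}}
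+\tO\Big(\cN+\min\big\{d^2\cN,\ M\sqrt{\cN}\big\}\Big).
\]
The constant $C$ and the hidden constants are absolute.
\end{theorem}

\emph{Linear speedup and consensus error.} The consensus error is zero. If $\sigma>0$, $\Lambda$ and $\Delta$ are regarded as constants, the first term dominates after $\tO(d^4n/(1-\rho))$ iterations. The second branch of the minimum gives the rate $\tO(K^{-1/2})$ with only logarithmic dependence on $d$, and it vanishes on smooth problems.

\begin{corollary}\label{corsmooth}
Let Assumptions~\ref{a1}--\ref{a3} hold with $M_1=M_2=0$. Then GOLD-DSBO-FR satisfies
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Psi_{\mu_k}(z^k)\|^2
\le C\sqrt{\frac{(\mu_0^2\delta_f^2+\delta_g^2)\Lambda\Delta}{nK}}+\tO\Big(\frac{\Lambda\Delta}{\sqrt{1-\rho}\,K}\Big).
\]
Its transient iteration complexity is $\tO(n/(1-\rho))$.
\end{corollary}

Up to logarithms, this dependence on $n$, $K$ and $\rho$ is that of the optimal smooth single-level methods \cite{lu,yuan}.

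\paragraph{Results for GOLD-DSBO-ML.}
We now drop Assumption~\ref{a4}. The next theorem covers all Lipschitz objectives for which $F$ is bounded below and $G(x,\cdot)$ is uniformly weakly convex.

\begin{theorem}[Convergence rate of GOLD-DSBO-ML]\label{thmml}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $K\ge d^4\chi\Delta$. With the parameters of Appendix~\ref{proofml}, all agents hold the same iterates, and
\[
\frac1K\sum_{k=0}^{K-1}\E\,\Gamma_{\mu_k}(z^k)^2
=\tO\bigg(\Big(\frac{d^2\Delta}{nK}\Big)^{2/5}+\Big(\frac{d^4\Delta}{\sqrt{1-\rho}\,K}\Big)^{1/2}\bigg).
\]
The hidden constant depends only on $\sigma$, $\Lambda$ and $\gamma$.
\end{theorem}

The leading term depends on $n$ and $K$ through $nK$, so the speedup is again linear. The loss in the exponent cannot be avoided.

\begin{theorem}[Lower bound without Lipschitz coupling]\label{thmlb}
Fix $d_x=d_y=1$, $\mu_k\equiv1$, $\gamma=1$, $\Lambda=200$, $z^0=0$ and
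\[
(L_1,M_1,L_2,M_2,\delta_f,\delta_g)=(1,16,\tfrac13,8,0,1).
\]
For $n,K\ge1$, let $\Delta=(nK)^{-2/3}/25$. Consider any randomized algorithm that draws at most $nK$ sample pairs in total, evaluates them anywhere, and communicates freely. There is an instance satisfying Assumptions~\ref{a1}, \ref{a2} and (\ref{gap}) on which
\[
\frac1K\sum_{k=0}^{K-1}\E\,\Gamma_{\mu_k}(z^k)^2\ge\frac1{300}\Big(\frac{\Delta}{nK}\Big)^{2/5}.
\]
\end{theorem}

For fixed $n$ and $\rho$, this lower bound has order $K^{-2/3}$, while the bound of Theorem~\ref{thmfr} would have order $K^{-5/6}$. Hence no algorithm satisfies Theorem~\ref{thmfr} without Assumption~\ref{a4}. Likewise, the power of $\Delta/(nK)$ in Theorem~\ref{thmml} cannot be raised. The gap of the hard instance shrinks with $nK$, so we make no claim of optimality at fixed $\Delta$.

\section{Conclusion}

The rate $1/\sqrt{nK}$ in nonconvex DSBO needs no differentiability. Bounded gradient jumps, weak convexity in $y$ and a Lipschitz coupling suffice. Without the coupling condition, the best power of $\Delta/(nK)$ falls to $2/5$.

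\emph{Limitations and open questions.} Like (\ref{old}), our bounds concern stationarity of the penalty function. They count samples and gossip steps but not local arithmetic. The branch of Theorem~\ref{thmfr} with the factor $d^2$, and Theorem~\ref{thmml}, use exact means and covariances of truncated Gaussians. The other branch, including Corollary~\ref{corsmooth}, uses only projected gradient steps in its inner solver. We have not determined the best powers of $d$, the optimal rate at fixed $\Delta$ without Assumption~\ref{a4}, or whether a single-loop method can achieve these bounds.

\appendix

\section{Expanded related work}\label{related}

Table~\ref{tab} compares the guarantees for nonconvex DSBO.

\begin{table}[h]
\centering
\caption{Guarantees with a nonconvex lower level and no heterogeneity assumption.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Regularity & Leading term & Transient iterations\\
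\midrule
SUN-DSBO-GT \cite{ma} & smooth & $O((nK)^{-1/2})$ & $O(n^3/(1-\rho)^8)$\\
GOLD-DSBO-FR & smooth & $O((nK)^{-1/2})$ & $\tO(n/(1-\rho))$\\
GOLD-DSBO-FR & nonsmooth, Lipschitz coupling & $O((nK)^{-1/2})$ & $\tO(d^4n/(1-\rho))$\\
GOLD-DSBO-ML & nonsmooth & $\tO((d^2/(nK))^{2/5})$ & $\tO(d^{12}n^4/(1-\rho)^{5/2})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Nonsmooth optimization.}
The modulus $\Gamma$ and the search over dyadic radii are from \cite{kong}, where exact Goldstein subgradients are assumed. Sampling gradients along a segment is from \cite{zhang20}. Goldstein descent directions are found by cutting planes in \cite{davis}, and by regret minimization in \cite{cutkosky}. Shi and Luo \cite{shi} study Goldstein-type stationarity for centralized nonsmooth nonconvex-concave minimax problems.

\paragraph{Variational inequalities.}
A distribution with small $\Gap$ is an accuracy certificate \cite{nor}, also called a solution of an expected variational inequality \cite{evi}. Subgradient and ellipsoid steps are combined in \cite{rodomanov}, and cutting planes with estimated gradients appear in \cite{sidford}. Cuts through approximate centroids are analyzed in \cite{bv}. The robust selection among repeated estimates is from \cite{ny}. Lemma~\ref{solve} builds on these ideas, and we prove the version that we need.

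\paragraph{Estimators and communication.}
Randomized multilevel estimation is from \cite{rhee}, and \cite{asi} applies it to proximal points. The spherical gradient formula is from \cite{flaxman}. Chebyshev gossip is used in \cite{scaman}, and accelerated gossip is combined with mini-batches in \cite{lu,yuan}.

\section{Proof sketch}

The analysis has two steps. First, we show that an epoch lowers the mollified penalty by order $\Gamma^2/\Lambda$, up to an error of order $\epsilon^2/\Lambda$, whenever $D$ is an accurate direction field. This gives the bound $\epsilon^2+\Lambda\Delta\Kep/K$ (Proposition~\ref{master}).

Second, we bound the epoch length. Under Assumption~\ref{a4}, the remainder $e$ in (\ref{split}) has a small gradient near the iterate and can be ignored, so an epoch needs order $\epsilon^{-2}$ samples. In general, $e$ can have slope of order one and must be estimated. Each estimate needs order $\epsilon^{-1}$ samples, so an epoch needs order $\epsilon^{-3}$. The lower bound exhibits a single step that requires this many.

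\section{Proofs for GOLD-DSBO-FR}

Everything up to Proposition~\ref{master} applies to both instances. The letter $C$ denotes absolute constants, and we assume $\epsilon^2\ge\Lambda\Delta/K$.

\subsection{Notations}

For a locally Lipschitz $\varphi$, the function $\varphi^r$ is $C^1$. With $u$ uniform on the unit sphere \cite{flaxman},
\begin{equation}\label{sphere}
\nabla\varphi^r(z)=\E\nabla\varphi(z+w)=\frac dr\,\E[\varphi(z+ru)u]\ \in\ \partial_r\varphi(z).
\end{equation}
Choose $r_0>0$ so small that $\iota:=\Lambda r_0^2+Mr_0\le\epsilon^2/(2d\Lambda)$. In particular $r_0\le R_0$. The mollified objectives inherit Assumption~\ref{a1}, and also Assumption~\ref{a4} when it holds. Lebourg's mean value theorem and $\E w=0$ give
\begin{equation}\label{moll}
|\tilde Q-Q|\le\iota,\qquad|\tilde\Psi_\mu-\Psi_\mu|\le2\iota.
\end{equation}
By Assumption~\ref{a1}, for each block $\Diamond\in\{z,\theta\}$,
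\begin{equation}\label{osc}
\|\nabla_\Diamond\tilde\cL_i(z,\theta)-\nabla_\Diamond\tilde\cL_i(z',\theta')\|
\le\Lambda\|z-z'\|+\tfrac2\gamma\|\theta-\theta'\|+2M .
\end{equation}
Note that $\nabla_\theta\tilde Q=-\nabla_\theta\tilde\cL$.

A \emph{local sample} of $\nabla_\Diamond\tilde\cL_i$ is formed from oracle calls at $r_0$-perturbed points. Each coordinate is then rounded at random, without bias, to a multiple of $\epsilon/\sqrt d$. All of this uses private randomness. A local sample is unbiased, with variance at most $C(\sigma^2+\epsilon^2)$.

\subsection{Preliminary lemmas}

\begin{lemma}[Proximal point and remainder]\label{structure}
Let $M_c=0$ under Assumption~\ref{a4}, and $M_c=M_2$ otherwise. For all $z,z',\theta$,
\begin{align}
\|\theta^*(z)-\theta^*(z')\|&\le3\|z-z'\|+\gamma M_c,\label{thlip}\\
e(z',\theta)-e(z,\theta)&\le\|z-z'\|\Big(\frac5{4\gamma}\|\theta^*(z')-\theta\|+M_c\Big).\label{elip}
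\end{align}
The same bounds hold with tildes. A finite $\Delta$ satisfying (\ref{gap}) exists. If $M_1=M_2=0$, each $\Psi_{\mu_k}$ is $\Lambda$-smooth and (\ref{gap}) holds for $\Delta\ge2\Phi_{\mu_0}(z^0)$.
\end{lemma}

\begin{proof}
The mixed difference of $G$ is at most $\|x-x'\|(L_2\|y-y'\|+M_c)$. When $M_c=M_2$, this follows by integrating $\nabla_xG^r$ from $x'$ to $x$ and letting $r\to0$. Put $t=\|z-z'\|$. Since $(L_2^2+\gamma^{-2})^{1/2}\le5/(4\gamma)$,
\begin{equation}\label{mixed}
|Q(z,\theta)-Q(z,\theta')-Q(z',\theta)+Q(z',\theta')|\le t\Big(\frac5{4\gamma}\|\theta-\theta'\|+M_c\Big).
\end{equation}
The function $Q(z,\cdot)$ is $\frac1{2\gamma}$-strongly convex. Thus $s=\|\theta^*(z)-\theta^*(z')\|$ obeys $s^2/(2\gamma)\le t(5s/(4\gamma)+M_c)$. This gives $s\le\frac52t+\sqrt{2\gamma M_ct}\le3t+\gamma M_c$. For (\ref{elip}), take $\theta'=\theta^*(z')$ in (\ref{mixed}) and use $V(z)\le Q(z,\theta')$.

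Now take $\theta=\theta^*(z^0)$ in (\ref{split}) and $t=\|z-z^0\|$. By (\ref{thlip}), (\ref{elip}) and Assumption~\ref{a1}, we have $\Phi_{\mu_0}(z)\le O(1+t)+(\mu_0L_1+5/\gamma)t^2$. So a finite $\Delta$ exists.

In the smooth case, $\nabla V(z)=\nabla G(x,\theta^*(z))$, so $\Psi_{\mu_k}$ has smoothness constant at most $\mu_0L_1+5L_2\le\Lambda$. A nonnegative $\Lambda$-smooth $\Phi$ satisfies $\|\nabla\Phi\|^2\le2\Lambda\Phi$, and hence $\Phi(z)\le2\Phi(z^0)+\Lambda t^2$.
\end{proof}

\begin{lemma}[Goldstein modulus, cf.\ \cite{kong}]\label{modulus}
If $\Gamma_\mu(z)>t>0$, there is a unit vector $u^*$ with $\langle a,u^*\rangle\le-t$ for all $a\in\partial_{t/\Lambda}\Psi_\mu(z)$. Moreover, $\Gamma_{\mu_k}(z^0)^2\le\Lambda\Delta$, and every iterate $z$ satisfies $\Gamma_{\mu_k}(z)\le6K\epsilon$.
\end{lemma}

\begin{proof}
Take $u^*$ opposite to the shortest element of $\partial_{t/\Lambda}\Psi_\mu(z)$. A step of length $t/\Lambda$ along $u^*$ lowers $\Psi_\mu$ by at least $t^2/\Lambda$. Since $0\le\Phi_{\mu_k}\le\Phi_{\mu_0}$, this gives the bound at $z^0$. By inclusion of balls, $\Gamma_\mu$ is $\Lambda$-Lipschitz. Hence $\Gamma_{\mu_k}(z)\le\sqrt{\Lambda\Delta}+5K\epsilon\le6K\epsilon$.
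\end{proof}

We need two published facts about log-concave distributions.
\begin{itemize}
\item[(F1)] Let $X$ be a log-concave real random variable with mean $0$ and variance $1$. Its density is at most $1$, $\Pr(X\ge0)\ge1/\mathrm e$, and $\Pr(|X|>t)\le2\mathrm e^{1-t}$ \cite[Section 5]{lv}. Consequently, $\Pr(X>1/10)\ge1/4$, and $\log\E\exp(sX)\le Cs^2$ for $|s|\le1/2$.
\item[(F2)] A Gaussian with covariance $I/\lambda$, conditioned on a convex body, has covariance at most $I/\lambda$ \cite{bl}. Applying this to its exponential tilts gives $\log\E\exp\langle a,u-\E u\rangle\le\|a\|^2/(2\lambda)$.
\end{itemize}

\begin{lemma}[The routine $\Solve$]\label{solve}
Let $h:\B\to\R^d$ be measurable, with $\|h\|\le H$ and $\|h(u)-h(u')\|\le\omega$ on $\B$. For $\nu>0$ and $0<\alpha\le1/2$, there is a procedure that returns $\pi$ with $\Pr(\Gap(\pi)\le\nu)\ge1-\alpha$. Its total cost is always at most $C\nu^{-2}\log^2(1/\alpha)$. The numbers of queries and of atoms are always at most
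\[
C\log^2(1/\alpha)\,\min\big\{1+\omega^2/\nu^2,\ d^2\log^3(2d+H/\nu)\big\}.
\]
\end{lemma}

\begin{proof}
It suffices to reach $\Gap(\pi)\le C\nu$ with probability $3/4$, within these budgets without the factor $\log^2(1/\alpha)$. To see this, rescale $\nu$ and run the procedure $N=\lceil\log_4(2/\alpha)\rceil$ times with accuracy $\nu/3$. Estimate each gap by the median of $O(\log(N/\alpha))$ atomwise estimates with tolerance $\nu/12$. With probability at least $1-\alpha$, some run succeeds and all medians are accurate to $\nu/3$. Return the run with the smallest median.

\emph{First bound.} Let $m=\lceil1+\omega^2/\nu^2\rceil$ and $\eta=1/(m\nu)$, and use tolerance $\tau=\nu\sqrt m\ge\omega$. Let $v_0$ be the answer at $0$, and let $u_1$ minimize $\langle v_0,\cdot\rangle$ on $\B$. For $t\le m$, let $v_t=h(u_t)+\xi_t$ be the answer at $u_t$, and let $u_{t+1}$ be the projection of $u_t-\eta v_t$ onto $\B$. The projection inequality and Young's inequality give, for all $u\in\B$,
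\[
\sum_{t=1}^m\langle v_t,u_t-u\rangle\le\frac2\eta+\frac\eta2\sum_{t=1}^m\|v_t-v_0\|^2+\langle v_0,u_1-u_{m+1}\rangle.
\]
The last term is nonpositive. For $\pi$ uniform on $u_1,\dots,u_m$, we obtain
\[
m\Gap(\pi)\le\frac2\eta+\frac\eta2\sum_t\|v_t-v_0\|^2+\Big|\sum_t\langle\xi_t,u_t\rangle\Big|+\Big\|\sum_t\xi_t\Big\|.
\]
Since $\E\|v_t-v_0\|^2\le9\tau^2$, the nonnegative right side has mean at most $9m\nu$. Markov's inequality finishes this case.

\emph{Second bound: the procedure.} Let $A$ be a large absolute integer. Let $\lambda=2^\kappa$ be the least power of two that is at least $\max\{40A,\ d\log(2+H/\nu)\}$. Put
\[
m=A\kappa\lambda^2,\qquad\tau=\nu\sqrt m,\qquad\eta=\frac1{m\nu},\qquad\zeta=\frac{\tau}{30\sqrt\lambda}.
\]
We maintain a convex body $\cK$ and an affine function $\ell$, initially $\B$ and $0$. They define
\[
Z=\int_{\cK}\exp\big(\lambda\ell(u)-\lambda\|u\|^2/2\big)\,du
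\]
and a corresponding probability density on $\cK$. At stage $t$, let $u_t$ and $\Sigma_t$ be its mean and covariance. Put $\|v\|_t^2=\lambda v^\top\Sigma_tv$, which is at most $\|v\|^2$ by (F2), and put $b_t=\|h(u_t)\|_t$.

A \emph{trial} consists of two queries at $u_t$ with tolerance $\tau$. It passes if both answers have $\|\cdot\|_t\le8\tau$. Perform trials until one passes or $\kappa$ have failed.
\begin{itemize}
\item If one passes, take a \emph{gradient step}. Obtain a fresh answer $v_t=h(u_t)+\xi_t$ with tolerance $\tau$, and add $\eta\langle v_t,u_t-\cdot\rangle$ to $\ell$.
\item Otherwise make a \emph{cut}. Obtain $\lceil8\log(20A\lambda)\rceil$ answers with tolerance $\zeta/6$. Among balls that are centered at an answer and contain more than half of the answers, take a smallest one, and let $v_t$ be its center. Intersect $\cK$ with $\{u:\langle v_t,u-u_t\rangle\le3\zeta\}$.
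\end{itemize}
Stop after $m$ gradient steps or $A\lambda$ cuts. There are at most $2m$ stages. Let $m_g$ and $m_c$ be the final numbers of gradient steps and cuts, and let $\sum'$ denote a sum over gradient steps.

\emph{Good events.} Let $q_t$ be the conditional probability that a trial fails at stage $t$. The stage ends in a cut with probability $q_t^\kappa$. Its expected number of trials is
\[
\sum_{i<\kappa}q_t^i\le2+\kappa\lambda q_t^\kappa,
\]
as one sees by treating $q_t\le1/2$ and $q_t>1/2$ separately. So the expected total number of trials is at most $4m+\kappa\lambda\cdot A\lambda=5m$.

By Chebyshev's inequality, $q_t\le1/16$ if $b_t\le2\tau$, and $1-q_t\le(2\tau/b_t)^4$ if $b_t\ge16\tau$. In all cases $(1-q_t)b_t^4\le(16\tau)^4$, and hence $\E\sum'b_t^4\le5m(16\tau)^4$. Each of the following events therefore fails with probability at most $1/20$.
\begin{enumerate}[(a)]
\item There are at most $100m$ trials.
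\item $\sum'b_t^4\le100m(16\tau)^4$.
\item $\sum'\|\xi_t\|^2+\|\sum'\xi_t\|^2+(\sum'\langle\xi_t,u_t\rangle)^2\le60m\tau^2$.
\item Every cut has $b_t>2\tau$.
\item Every cut has $\|v_t-h(u_t)\|\le\zeta$.
\end{enumerate}
For (a)--(c) this is Markov's inequality. For (d), use $2m16^{-\kappa}\le2A/\lambda\le1/20$. For (e), each answer is within $\zeta/3$ of $h(u_t)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $1/(20A\lambda)$. In that case the chosen ball has radius at most $2\zeta/3$ and contains such an answer.

If (a) is violated we abort and return a point mass. The number of queries is then always $O(m)$, and the cost is $O(m/\tau^2+A\lambda\kappa/\zeta^2)=O(\nu^{-2})$. Assume (a)--(e) from now on.

\emph{Upper bound on $Z$.} At a cut, $\langle v_t,u-u_t\rangle$ has standard deviation $\|v_t\|_t/\sqrt\lambda\ge30\zeta$. By (F1), $\log Z$ drops by at least $1/4$.

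A gradient step multiplies $Z$ by the mean of $\exp(\lambda\eta\langle h(u_t)+\xi_t,u_t-u\rangle)$. The variable $2\lambda\eta\langle h(u_t),u_t-u\rangle$ has standard deviation $2\sqrt\lambda\,\eta b_t$. By (b) this is at most $102A^{-1/4}$, which is at most $1/2$ for large $A$. By Cauchy--Schwarz, (F1) and (F2), $\log Z$ grows by at most $C\lambda\eta^2(b_t^2+\|\xi_t\|^2)$. Events (b) and (c) give $\sum'(b_t^2+\|\xi_t\|^2)\le Cm\tau^2$, and $\eta^2m\tau^2=1$. At termination, therefore,
\begin{equation}\label{Zup}
\log(Z/\operatorname{vol}\B)\le C_1\lambda-m_c/4,
\end{equation}
where $C_1$ does not depend on $A$.

\emph{The output.} For each cut, let $c_t(u)=\langle v_t,u_t-u\rangle+2\zeta$. If $m_g\ge1$, also let $c_0(u)=(\ell(u)+11)/(\eta m_g)$. By (e) and (c), on $\B$ we have
\begin{equation}\label{cert}
c_t(u)\ge\langle h(u_t),u_t-u\rangle,\qquad c_0(u)\ge\frac1{m_g}{\sum}'\langle h(u_t),u_t-u\rangle.
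\end{equation}
We claim that at every $u^*\in\B$, one of these affine functions is at most $C\nu$.

Suppose that $c_t(u^*)\ge2\nu$ for all cuts. Put $s=\nu/(2\nu+H)$ and $U=(1-s)u^*+s\B$. Since $2s\|v_t\|\le2\nu+\zeta$ at each cut, $U\subset\cK$. By (c), $\|\nabla\ell\|\le H/\nu+11$, so $\ell\ge\ell(u^*)-13$ on $U$. Since $d\log(1/s)\le\lambda$, integration over $U$ gives $\log(Z/\operatorname{vol}\B)\ge\lambda(\ell(u^*)-15)$. With (\ref{Zup}), this yields
\[
\ell(u^*)+11\le C_1+26-\frac{m_c}{4\lambda}.
\]
Take $A>4(C_1+26)$. If $m_c=A\lambda$, the right side is negative, so $m_g\ge1$ and $c_0(u^*)<0$. Otherwise $m_g=m$ and $c_0(u^*)\le(C_1+26)\nu$. This proves the claim.

Choose the convex combination of these known affine functions whose maximum on $\B$ is smallest. By the minimax theorem, this maximum is at most $C\nu$. Let $\pi$ give each cut point its weight, and spread the weight of $c_0$ evenly over the gradient points. Then $\Gap(\pi)\le C\nu$ by (\ref{cert}).
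\end{proof}

Every point $z'$ at which the method works satisfies $\Lambda\|z'-z^0\|\le CK\epsilon$. Strong convexity gives $\|\tilde\theta^*(z^0)-y^0\|\le2\gamma\|\nabla_y\tilde G(z^0)\|$. By (\ref{thlip}), all these points satisfy
\begin{equation}\label{H}
\|\tilde\theta^*(z')-y'\|\le\gamma H,\qquad H:=C(H_0+\sigma+K\epsilon).
\end{equation}

\begin{lemma}[The routine $\Prox$]\label{prox}
Let $z$ be such a point, $0<\tau\le H$ and $0<\alpha\le1/2$. There is a procedure that returns $\theta$ with
\[
\Pr\big(\tilde e(z,\theta)\le\gamma\tau^2\big)\ge1-\alpha,\qquad\E\|\theta-\tilde\theta^*(z)\|^2\le6\gamma^2\tau^2 .
\]
It stays within distance $4\gamma H$ of $y$. It makes $\min\{d^2,1+M^2/\tau^2\}$ queries to $\nabla_\theta\tilde Q(z,\cdot)$, up to a factor polylogarithmic in $d$, $H/\tau$ and $1/\alpha$. Their total cost is at most $C\tau^{-2}\log^2(1/\alpha)$.
\end{lemma}

\begin{proof}
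Let $\varrho_j=2^j\gamma\tau$ and $J'=\max\{1,\lceil\log_2(H/\tau)\rceil\}$, and start from $c=y$. For $j=J',\dots,1$, apply $\Solve$ to $h(u)=\nabla_\theta\tilde Q(z,c+\varrho_ju)$, with accuracy $2^j\tau/16$ and failure probability $\alpha8^{-j}$. Then replace $c$ by $c+\varrho_j\E_\pi u$. Return the last center.

Suppose that $\|c-\tilde\theta^*(z)\|\le\varrho_j$ and that the call succeeds. By convexity, the new center has $\tilde e\le\varrho_j^2/(16\gamma)$. By strong convexity, it lies within $\varrho_{j-1}$ of $\tilde\theta^*(z)$. Induction from (\ref{H}) gives the first claim.

If the first failure occurs at scale $j$, the final error is at most $3\varrho_j$. So the mean square error is at most $\gamma^2\tau^2(1+9\alpha\sum_{j\ge1}2^{-j})\le6\gamma^2\tau^2$.

The total movement is at most $2\varrho_{J'}\le4\gamma H$. By (\ref{osc}), the field at scale $j$ is bounded by $CH$ and has $\omega\le4\cdot2^j\tau+2M$. Lemma~\ref{solve} gives the number of queries and the cost $C\sum_j4^{-j}\tau^{-2}\log^2(8^j/\alpha)$.
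\end{proof}

\begin{lemma}[Exact agreement]\label{gossip}
Each network average can be implemented with $\tO(\chi)$ gossip steps so that all agents obtain the same vector. With probability at least $1-K^{-2}$, all averages in the first $K$ iterations are exact.
\end{lemma}

\begin{proof}
By (\ref{osc}) and Lemma~\ref{prox}, each local sample has second moment at most $CH^2$. Replace a sample by zero if its norm exceeds $B=CH\sqrt nK^{3/2}$. At most $nK$ samples are drawn, so some replacement occurs with probability at most $K^{-2}$.

Each local sum lies in $(\epsilon/\sqrt d)\mathbb Z^d$ and has norm at most $KB$. The average of these sums thus lies on the grid of mesh $\epsilon/(n\sqrt d)$. Let $T_t$ be the Chebyshev polynomial of degree $t$. With $t$ gossip steps the agents can apply $T_t(\mathbf W/\rho)/T_t(1/\rho)$, whose distance from $\frac1n\mathbf1\mathbf1^\top$ is at most $1/T_t(1/\rho)\le2\exp(-t/\chi)$. For $t=\lceil\chi\log(5n^{3/2}\sqrt dKB/\epsilon)\rceil$, the error of every agent is below half the mesh. Rounding then recovers the average exactly. If $\rho=0$, one step suffices.
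\end{proof}

By Lemma~\ref{modulus}, the exceptional event adds at most $36\epsilon^2$ to each $\E\Gamma_{\mu_k}(z^k)^2$. We therefore analyze the method with exact averages.

\subsection{Convergence analysis}\label{convfr}

\begin{lemma}[Descent in one epoch]\label{epoch}
Condition on everything up to and including Step (I). Suppose that $r\le R_0$, that the epoch runs out of time with probability at most $1/8$, and that for all $j\le J$,
\begin{equation}\label{field}
\|D(z')-\nabla\Psi_\mu^r(z')\|\le\beta+\epsilon_j/10\qquad\text{whenever }\|z'-z\|\le R_j.
\end{equation}
Let $\hat\epsilon=\epsilon_j$ if Step (III) uses scale $j$, and let $\hat\epsilon=0$ if it uses none. Then
\begin{align}
\Lambda\,\E[\Psi_\mu^r(z^+)-\Psi_\mu^r(z)]&\le-\tfrac15\E\hat\epsilon^2+\tfrac54\beta^2+\epsilon^2,\label{desc}\\
\Gamma_\mu(z)^2&\le32\,\E\hat\epsilon^2+4\epsilon^2+1600\beta^2.\label{resid}
\end{align}
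\end{lemma}

\begin{proof}
For the analysis, let Step (II) run to completion. Put $X_j=R_j(a_j+\epsilon_j/2)_+\mathbf 1\{j\text{ is accepted}\}$. Given $\pi_j$, suppose that $t:=a_j+\epsilon_j>\epsilon_j/2$. By Chebyshev's inequality, each test passes with probability at most $\epsilon_j^2/(32t^2)$. Therefore
\[
\E[X_j\mid\pi_j]\le R_j\,t\Big(\frac{\epsilon_j^2}{32t^2}\Big)^{j+1}\le\frac{R_j\epsilon_j}{2\cdot8^{j+1}}=\frac{2^{-j}\epsilon^2}{16\Lambda}.
\]
If $t\le\epsilon_j/2$, then $X_j=0$.

Suppose that scale $j$ is used. By (\ref{field}), the mean of $\Psi_\mu^r(z+R_ju)-\Psi_\mu^r(z)$ over $u\sim\pi_j$ is at most
\[
R_j(a_j+\beta+0.1\epsilon_j)\le X_j+R_j(\beta-0.4\epsilon_j)\le X_j+\big(\tfrac54\beta^2-\tfrac15\epsilon_j^2\big)/\Lambda .
\]
Bounding $X_j$ by $\sum_iX_i$ and taking expectations proves (\ref{desc}).

For (\ref{resid}), we may assume that $\Gamma_\mu(z)>\max\{2\epsilon,40\beta\}$. By Lemma~\ref{modulus}, there is $j\le J$ with $2\epsilon_j<\Gamma_\mu(z)\le4\epsilon_j$. Then $\beta\le\epsilon_j/10$. Take $u^*$ from Lemma~\ref{modulus} with $t=2\epsilon_j$. For $\|z'-z\|\le R_j$, (\ref{sphere}) gives $\nabla\Psi_\mu^r(z')\in\partial_{2R_j}\Psi_\mu(z)$. Hence $\langle h_j(u),u^*\rangle\le-1.8\epsilon_j$ on $\B$.

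If $\Solve$ succeeds, it follows that $a_j\le-1.5\epsilon_j$. In that case, some test fails with probability at most $1/8$. So $\hat\epsilon\ge\epsilon_j$ with probability at least $1-\frac14-\frac18-\frac18=\frac12$. Thus $\E\hat\epsilon^2\ge\Gamma_\mu(z)^2/32$.
\end{proof}

\begin{proposition}\label{master}
Suppose that the hypotheses of Lemma~\ref{epoch} hold in every epoch, with $\E\beta^2\le b^2$. Then
\[
\frac1K\sum_{k=0}^{K-1}\E\,\Gamma_{\mu_k}(z^k)^2\le C\Big(\epsilon^2+b^2+\frac{\Lambda\Delta\Kep}{K}\Big).
\]
\end{proposition}

\begin{proof}
If $\Kep>K$, every iterate is $z^0$ and Lemma~\ref{modulus} applies. Otherwise let $N=\lceil K/\Kep\rceil\le K$. Write $z_s$, $\mu^{(s)}$ and $\hat\epsilon_s$ for the quantities of epoch $s$, and put $U_s=\Lambda\Phi^r_{\mu^{(s)}}(z_s)\ge0$.

Passing from $\mu^{(s)}$ to $\mu^{(s+1)}$ does not increase this potential, because $F\ge\underline F$. By (\ref{gap}), its value at $z^0$ is at most $\Lambda\Delta+\epsilon^2\le2K\epsilon^2$. So a reset increases it by at most $2K\epsilon^2$.

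At a reset, the steps since the previous reset or the start satisfy $\sum\hat\epsilon_s>5K\epsilon$. By Cauchy--Schwarz, they satisfy $\sum\hat\epsilon_s^2>25K\epsilon^2$. All resets together thus add at most $\frac1{10}\sum_{s<N}\hat\epsilon_s^2$. Summing (\ref{desc}) gives
\[
0\le\E U_N\le\Lambda\Delta+\epsilon^2-\frac1{10}\sum_{s<N}\E\hat\epsilon_s^2+N\big(\tfrac54b^2+\epsilon^2\big).
\]
With (\ref{resid}), we get $\sum_{s<N}\E\Gamma_{\mu^{(s)}}(z_s)^2\le C(\Lambda\Delta+N(\epsilon^2+b^2))$.

The index in Step (I) is uniform and independent of $z_s$. Hence $\E\Gamma_{\mu^{(s)}}(z_s)^2$ equals the average of $\E\Gamma_{\mu_k}(z^k)^2$ over epoch $s$. Multiply by $\Kep/K$ and use $N\Kep\le2K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmfr}]
\emph{Accuracy of the field.} Let $w=(w_x,w_y)$ be uniform in $r_0\B$. The shift $w_y$ cancels in the quadratic term of $\cL$, so $\tilde\cL(z',\theta)=\E\cL(z'+w,\theta+w_y)$. By (\ref{split}),
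\[
\Psi_\mu^{r_0}(z')-\tilde\cL(z',\theta)=\E\,e(z'+w,\theta+w_y).
\]
Apply (\ref{elip}) and (\ref{thlip}) with $M_c=0$. For $\|z'-z\|\le R_j$, the gradient of this difference has norm at most $\frac5{4\gamma}(\|\theta-\theta^*(z)\|+7R_j)$. Since $\gamma\Lambda\ge100$, (\ref{field}) holds with $\beta=\frac5{4\gamma}\|\theta-\theta^*(z)\|$.

By (\ref{moll}) and strong convexity, $\|\tilde\theta^*(z)-\theta^*(z)\|^2\le4\gamma\iota\le\gamma^2\epsilon^2$. Lemma~\ref{prox} then gives $\E\beta^2\le22\epsilon^2$.

\emph{Length of an epoch.} Put $T=\min\{d^2,1+M^2/\epsilon^2\}$. By (\ref{osc}), $h_j$ is bounded by $CH$ and has $\omega\le2\epsilon_j+2M$. By Lemmas~\ref{solve} and \ref{prox}, an epoch makes $\tO(T)$ queries.

To query $h_j$, every local sample uses its own uniform $s\in[0,1]$. By (\ref{osc}), such a sample has variance at most $C(\sigma^2+\epsilon_j^2)$. So tolerance $\tau$ needs $\lceil C(\sigma^2+\epsilon_j^2)/(n\tau^2)\rceil$ samples per agent. The cost at scale $j$ is $O((j+1)^2\epsilon_j^{-2})$, and the cost of $\Prox$ is $O(\epsilon^{-2})$. Since $\sum_j(j+1)^24^{-j}<\infty$, Lemma~\ref{gossip} shows that the epoch always finishes within
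\[
\Kep=\frac{C\sigma^2}{n\epsilon^2}+\tO(\chi T)
\]
iterations.

\emph{Choice of $\epsilon$.} Proposition~\ref{master} now gives the bound $C\epsilon^2+C\sigma^2\Lambda\Delta/(nK\epsilon^2)+\tO(\cN T)$. Take
\[
\epsilon^2=\sigma\sqrt{\frac{\Lambda\Delta}{nK}}+\cN+\min\{d^2\cN,M\sqrt\cN\}.
\]
Then $\epsilon^2\ge\Lambda\Delta/K$. Whichever term attains the minimum, $\cN T\le\cN+\min\{d^2\cN,M\sqrt\cN\}$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corsmooth}]
Assumption~\ref{a4} holds and $M=0$. Combine Theorem~\ref{thmfr} with Lemma~\ref{structure} and (\ref{equiv}). Finally, $\chi/K\le1/\sqrt{nK}$ exactly when $K\ge n/(1-\rho)$.
\end{proof}

\section{Proofs for GOLD-DSBO-ML}\label{proofml}

\subsection{Notations}

In this section, hidden constants may depend on $\sigma$, $\Lambda$ and $\gamma$. We take
\[
\epsilon^2=\Big(\frac{d^2\Delta}{nK}\Big)^{2/5}+\Big(\frac{d^4\chi\Delta}{K}\Big)^{1/2}+\frac{\Lambda\Delta}K .
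\]
Since $K\ge d^4\chi\Delta$, we have $\epsilon=O(1)$, and the third term is at most a constant times the second. Recall that $r=\epsilon/\Lambda$. Enlarge $H$ so that $H\ge d+\tau_0$, and use $\alpha=\min\{1/2,(\tau_{\bar l}/H)^4\}$ in all calls to $\Prox$.

\subsection{Preliminary lemma}

\begin{lemma}[Multilevel estimator]\label{ml}
Let $\hat D$ be the estimator of Section~\ref{method} at $z'$, and let $D(z')=\E\hat D$. Then
\[
\|D(z')-\nabla\Psi_\mu^r(z')\|=O(\epsilon),\qquad
\E\big\|\hat D-\nabla_z\tilde\cL(z',\tilde\theta^*(z'))\big\|^2=O(d^2).
\]
Computing $\hat D$ takes $\tO(1/(n\epsilon)+d^2\chi)$ iterations in expectation.
\end{lemma}

\begin{proof}
Even when $\Prox$ fails, its output lies within $O(H)$ of $\tilde\theta^*(z'')$ and has $\tilde e(z'',\cdot)=O(H^2)$. The conditional second moment of $Y$ is then $O(H^4)$. By the choice of $\alpha$, failures contribute $O(\tau_{\bar l}^2)$ to the mean of $\tilde e$, and $O(\tau_{\bar l}^4)$ to $\E[Y^2\mid l]$.

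\emph{Bias.} By (\ref{split}) and (\ref{sphere}), for each fixed $\theta_0$,
\[
\nabla\tilde\Psi_\mu^r(z')=\E_w\nabla_z\tilde\cL(z'+w,\theta_0)+\frac dr\,\E_u[\tilde e(z'+ru,\theta_0)u].
\]
The first term is $\E[v\mid\theta_0]$. Given $z''$ and the endpoints of the segment, $Y$ has mean $\tilde e(z'',\theta_{l-1})-\tilde e(z'',\theta_l)$. The sum over levels telescopes:
\[
\E[Y/p_l\mid\theta_0,u]=\tilde e(z'',\theta_0)-\E[\tilde e(z'',\theta_{\bar l})\mid u].
\]
The last term is $O(\tau_{\bar l}^2)$. Hence $\|D(z')-\nabla\tilde\Psi_\mu^r(z')\|=O(d\,4^{-\bar l})=O(\epsilon)$. By (\ref{sphere}) and (\ref{moll}), we also have $\|\nabla\tilde\Psi_\mu^r-\nabla\Psi_\mu^r\|\le2d\iota/r\le\epsilon$.

\emph{Second moment.} Suppose that the calls to $\Prox$ succeed. Then $\tilde e(z'',\theta_i)\le\gamma\tau_i^2$ for the computed levels $i\ge1$. For $i=0$, (\ref{elip}) and (\ref{thlip}) give
\[
\tilde e(z'',\theta_0)\le\gamma r+r\Big(\frac5{4\gamma}\|\tilde\theta^*(z'')-\theta_0\|+M_2\Big)=O(r)=O(\tau_0^2).
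\]
So the conditional mean of $Y$ is $O(\tau_l^2)$. By strong convexity, $\|\theta_l-\theta_{l-1}\|=O(\tau_l)$. By (\ref{osc}), $\bar v$ has variance $O(\tau_l^2)$. Including failures, we obtain $\E[Y^2\mid l]=O(\tau_l^4)$. Therefore
\[
\E\Big(\frac{d\,Y}{r\,p_l}\Big)^2=O\Big(\frac{d^2}{r^2}\sum_l8^l\,16^{-l}r^2\Big)=O(d^2).
\]
Finally, (\ref{osc}) and Lemma~\ref{prox} give $\E\|v-\nabla_z\tilde\cL(z',\tilde\theta^*(z'))\|^2=O(1)$.

\emph{Time.} By Lemmas~\ref{prox} and \ref{gossip}, level $l$ takes $\tO(1/(n\tau_l^2)+d^2\chi)$ iterations. Moreover, $\sum_lp_l\tau_l^{-2}=O(r^{-1}\sum_l2^{-l})=O(1/\epsilon)$.
\end{proof}

\subsection{Convergence analysis}

\begin{proof}[Proof of Theorem~\ref{thmml}]
By Lemma~\ref{ml}, (\ref{field}) holds with $\beta=O(\epsilon)$, and $\|D\|=O(H)$ at all points used.

Evaluating $\hat D$ at $z+sR_ju$ with $s$ uniform in $[0,1]$ gives an unbiased estimate of $h_j(u)$. By Lemma~\ref{ml}, (\ref{osc}) and (\ref{thlip}), its variance is $O(d^2+\epsilon_j^2)$. A query with tolerance $\tau$ therefore averages $O(1+(d^2+\epsilon_j^2)/\tau^2)$ independent copies.

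At scale $j$, Step (II) makes $\tO(d^2)$ queries of total cost $O((j+1)^2\epsilon_j^{-2})$. So an epoch always uses $\tO(d^2/\epsilon^2)$ copies of $\hat D$. By Lemma~\ref{ml}, its expected length is
\[
\tO\Big(\frac{d^2}{n\epsilon^3}+\frac{d^4\chi}{\epsilon^2}\Big).
\]
Let $\Kep$ be eight times this bound, rounded up. By Markov's inequality, the epoch runs out of time with probability at most $1/8$. Proposition~\ref{master} gives
\[
\frac1K\sum_{k=0}^{K-1}\E\,\Gamma_{\mu_k}(z^k)^2
=\tO\Big(\epsilon^2+\frac{d^2\Delta}{nK\epsilon^3}+\frac{d^4\chi\Delta}{K\epsilon^2}\Big)=\tO(\epsilon^2).\qedhere
\]
\end{proof}

\section{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thmlb}]
\emph{Two instances.} Put $\epsilon=(nK)^{-1/3}/10$, $w=4\epsilon$ and $a=\epsilon\sqrt w$, so that $\Delta=4\epsilon^2$. Let $\phi(t)=\max\{-1,\min\{1,t\}\}$. Let $\psi$ be the odd $C^1$ function whose derivative equals $1$ on $[0,2]$, decreases linearly to $0$ on $[2,5]$, and vanishes afterwards. Then $|\psi|\le7/2$, $|\psi'|\le1$, and $\psi'$ is $\frac13$-Lipschitz. Define
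\[
G_0(x,y)=w\,\phi(x/w)\,\psi(y/\sqrt w).
\]
This function is bounded, $4$-Lipschitz, and $\frac13$-weakly convex in $y$. Its envelope $V_0(x,y)=\min_s\{G_0(x,y+s)+s^2/2\}$ is also bounded and $4$-Lipschitz. Give every agent
\[
f_i(z)=\tfrac12\|z\|^2+V_0(z)-G_0(z),\qquad g_i^\pm(z)=G_0(z)\pm ay .
\]
The upper-level oracle is exact. The lower-level oracle adds $(0,\xi)$ with $\xi$ standard normal. Assumptions~\ref{a1} and \ref{a2} hold with the stated constants, and $F$ is bounded below.

\emph{The penalty functions.} Completing the square shows that the envelope of $G_0\pm ay$ is $V_0(x,y\mp a)\pm ay-a^2/2$. Hence
\[
\Psi^\pm(z)=\tfrac12\|z\|^2+N^\pm(z)+\tfrac12a^2,\qquad N^\pm(z):=V_0(x,y)-V_0(x,y\mp a).
\]
We have $\partial_yV_0=y-\theta$, where $\theta$ solves
\[
\theta+\sqrt w\,\phi(x/w)\,\psi'(\theta/\sqrt w)=y.
\]
The left side has slope in $[2/3,4/3]$ as a function of $\theta$, and it is $w^{-1/2}$-Lipschitz in $x$. So $\partial_yV_0$ is $\frac32w^{-1/2}$-Lipschitz in $x$ and $\frac12$-Lipschitz in $y$. It follows that $N^\pm$ is Lipschitz with constant $2a/\sqrt w=2\epsilon$. In particular,
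\[
\Psi^\pm(z)-\inf\Psi^\pm\le\tfrac12\|z\|^2+2\epsilon\|z\|+2\epsilon^2\le\|z\|^2+4\epsilon^2,
\]
which verifies (\ref{gap}).

If $|x|\le w$ and $|y|\le\sqrt w$, then $\theta=y-x/\sqrt w$ and $V_0=xy/\sqrt w-x^2/(2w)$. Since $w+a\le\sqrt w$, we get $N^\pm(z)=\pm\epsilon x$ whenever $\|z\|\le w$.

\emph{Separation.} Let $\Gamma^\pm$ be the modulus of $\Psi^\pm$, and suppose that $\Gamma^\pm(z)<\epsilon/2$. Then $\partial_{\epsilon/400}\Psi^\pm(z)$ contains a vector of norm at most $\epsilon/2$. The Lipschitz bound on $N^\pm$ gives $\|z\|<3\epsilon$. So $N^\pm$ is linear near the ball of radius $\epsilon/400$ around $z$, and
\[
\|z\pm(\epsilon,0)\|\le\epsilon/2+\epsilon/400<\epsilon .
\]
This forces $x<0$ in the instance $+$, and $x>0$ in the instance $-$. No point has modulus below $\epsilon/2$ in both.

\emph{Indistinguishability.} Wherever it is evaluated, a sample depends on the sign only through the number $\xi\pm a$. The Kullback--Leibler divergence between the two laws of $nK$ such numbers is $2nKa^2=0.008$. By Pinsker's inequality, their total variation distance is below $0.1$. For each $k$, therefore,
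\[
{\Pr}_+\big(\Gamma^+(z^k)\ge\epsilon/2\big)+{\Pr}_-\big(\Gamma^-(z^k)\ge\epsilon/2\big)\ge0.9 .
\]
After averaging over $k$, one of the two instances has $\frac1K\sum_k\E\Gamma(z^k)^2\ge0.45\,\epsilon^2/4$. Since $(\Delta/(nK))^{2/5}=4000^{2/5}\epsilon^2\le28\epsilon^2$, the theorem follows.
\end{proof}

\end{document}
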